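# A Short Proof of the U-MIDAS Limit Theorem, with a Corrected Centering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Chan and Zhu (2026) study unrestricted MIDAS (U-MIDAS) with $m$ bins and $T$ observations, when the regressor is a Brownian motion with drift and the disturbance is a strongly mixing sequence independent of it. Their main theorem asserts consistency, and asymptotic normality of fixed linear functionals, for $m\to\infty$ with $m=o(T/\log T)$. I give a short argument based on the normal equations, under the same distributional assumptions and the weaker condition $m=o(T)$. Consistency holds as stated. The normality assertion is false as stated, because it omits a deterministic discretization bias. With that bias removed, I prove it for every horizon, every square-integrable lag-weight function and every bounded linear functional, with the original variance. The uncorrected assertion holds if and only if the bias is $o(T^{-1/2})$.

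**Keywords:** mixed-frequency data; series estimation; linear functionals; discretization bias.
**JEL classification:** C13; C14; C22.

## 1 Introduction

Quarterly aggregates are often forecast from indicators recorded weekly or daily. MIDAS regressions do this by weighting the high-frequency observations within each period (Ghysels et al., 2007), and U-MIDAS leaves every weight free (Foroni et al., 2015). The number of coefficients then grows with the frequency mismatch, so fixed-dimensional least-squares theory no longer applies.

Zhou, Chan and Zhu (2026), henceforth ZCZ, treat the weights as a step-function approximation to an unknown $\beta\in L^2$. Their regressor is a Brownian motion with drift, and their disturbance is stationary, strongly mixing and independent of the regressor. Their Theorem 1 makes two claims for $m\to\infty$ with $m=o(T/\log T)$. The least-squares estimator $\widehat\beta$ is consistent, and $\sqrt T\langle\widehat\beta-\beta,\psi\rangle$ has a centered normal limit for each $\psi\in L^2$.

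The second claim cannot be proved as written. Proposition 1 below gives one pair $(\beta,\psi)$ for which it fails along every permitted sequence $m$. This paper proves the first claim in full, and proves the second after centering at the bin averages of $\beta$. The original centering then follows in every case in which it is correct. No assumption is added, and the growth condition is relaxed to $m=o(T)$.

Three observations keep the proof short. First, observations a fixed distance apart use independent Brownian increments, so a chi-square bound controls the Gram matrix. Consistency then takes two second-moment calculations, with no compactness argument or argmin theorem. Second, bin averaging commutes with the population covariance operator, so no Galerkin approximation is needed. Third, the leading term is exactly Gaussian given the disturbances. This identifies its variance and avoids any mixing theory for the joint process.

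One further term comes from the part of $\beta$ that the bins do not resolve. The original proof omits it. It takes a few lines when the horizon is at most one period, as in ZCZ's simulations, or when the bins of successive periods line up. For other horizons I use one integration-by-parts bound twice.

The closest general results concern series estimation (Newey, 1997; Belloni et al., 2015; Chen and Christensen, 2015). I take from them the decomposition into a leading term, a Gram-matrix error and an approximation error. Their theorems assume independent data or martingale-difference errors, and so do not cover this model. A bias that is a product of two approximation errors is familiar from Donald and Newey (1994), and the net argument for the Gram matrix is standard (Vershynin, 2018).

Mikusheva and Sølvsten (2023) showed that off-diagonal sums of the hat matrix govern least-squares bias in time series with many regressors. The same sums appear here. I bound them with the second-order Stein inequality, which Bellec and Zhang (2021) also apply to linear functionals in regression. Using Gaussian integration by parts to bound a quantity in terms of itself is a common device in random matrix theory (Pastur and Shcherbina, 2011). Lahiry and Tieplova (2026) obtain related limit theorems for debiased ridge regression, in a correctly specified model with independent autoregressive columns.

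Section 2 gives the model, the theorem and the counterexample. Section 3 concludes. The proofs are in Appendices A and B.

## 2 U-MIDAS with a Growing Number of Bins

### 2.1 The Continuous-Time Model

Fix a horizon $\tau>0$ and a dimension $J$. Let $H=L^2([0,\tau];\mathbb R^J)$, with inner product $\langle\cdot,\cdot\rangle$. The assumptions are those of ZCZ's Theorem 1.

**Assumption 1.** *The regressor satisfies $dX(s)=\mu\,ds+\Sigma\,dW(s)$, where $W$ is a standard Brownian motion in $\mathbb R^J$, the coefficients $\mu\in\mathbb R^J$ and $\Sigma\in\mathbb R^{J\times J}$ are constant, and $A=\Sigma\Sigma^\top$ is positive definite.*

**Assumption 2.** *The sequence $\{u_t\}$ is strictly stationary, centered and independent of $W$. For some $\delta>0$, $\mathbb E|u_t|^{2+\delta}<\infty$ and the strong-mixing coefficients satisfy $\sum_{k\ge1}\alpha_u(k)^{\delta/(2+\delta)}<\infty$.*

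For $\beta\in H$, the outcome is
$$
y_t=Z_t(\beta)+u_t,\qquad Z_t(f):=\int_{t-\tau}^{t}f(t-v)^\top dX(v).
$$
The intercept is zero, as it is in ZCZ's least-squares criterion and in their proof.

### 2.2 The Estimator and Its Asymptotic Theory

Divide $[0,\tau]$ into $m$ equal bins, and let $H_m\subset H$ consist of the functions that are constant on each bin. The U-MIDAS estimator is
$$
\widehat\beta\in\arg\min_{f\in H_m}\sum_{t=1}^T\big(y_t-Z_t(f)\big)^2 .
$$
Write $f_m$ for the orthogonal projection of $f\in H$ onto $H_m$, which replaces $f$ by its bin averages. Then $f_m\to f$ in $H$. This is clear for continuous $f$ and extends to $H$ by density.

Let $\gamma_u(k)=\mathbb E[u_tu_{t-k}]$, and let $\nu\in H$ be the constant function equal to $\mu$. Extending functions by zero, put $I_k(f,g)=\int f(s)^\top A\,g(s-k)\,ds$. ZCZ's covariance and long-run covariance operators are
$$
Qf=Af+\langle f,\nu\rangle\nu,\qquad
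\langle f,\Omega g\rangle=\langle f,\nu\rangle\langle g,\nu\rangle\sum_{k\in\mathbb Z}\gamma_u(k)+\sum_{|k|\le\tau}\gamma_u(k)I_k(f,g).
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $m=m_T\to\infty$ with $m=o(T)$. Fix $\beta,\psi\in H$, and put*
$$
V=\langle\psi,Q^{-1}\Omega Q^{-1}\psi\rangle,\qquad b_T=\sqrt T\,\langle\beta-\beta_m,\psi-\psi_m\rangle .
$$
*Then:*

1. *$\|\widehat\beta-\beta_m\|=O_p(\sqrt{m/T})$, and hence $\widehat\beta\xrightarrow{p}\beta$ in $H$.*
2. *$\sqrt T\langle\widehat\beta-\beta,\psi\rangle+b_T=\sqrt T\langle\widehat\beta-\beta_m,\psi\rangle\xrightarrow{d}\mathcal N(0,V)$.*
3. *$\sqrt T\langle\widehat\beta-\beta,\psi\rangle\xrightarrow{d}\mathcal N(0,V)$ if and only if $b_T\to0$.*

Appendix A contains the proof. The bias $b_T$ is zero whenever $\beta$ or $\psi$ belongs to $H_m$. Thus, for every $\beta\in H$, ZCZ's cumulative effect (constant $\psi$) needs no correction. Neither does their late-quarter effect (the indicator of $[0,\tau/3]$) when $m$ is a multiple of three. If $\beta$ and $\psi$ are both Lipschitz, then $b_T=O(\sqrt T/m^2)$, and $m/T^{1/4}\to\infty$ suffices.

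### 2.3 Necessity of the Correction

ZCZ assert the convergence in part 3 with no condition on $b_T$. The following example shows that no permitted growth rate for $m$ makes that assertion true for all $\beta$ and $\psi$.

**Proposition 1.** *Let $J=\tau=\Sigma=1$ and $\mu=0$, let the $u_t$ be i.i.d. standard normal and independent of $W$, and take $\beta(s)=\psi(s)=s^{-1/4}$. For all $1\le m\le T$,*
$$
\mathbb P\Big(\sqrt T\langle\widehat\beta-\beta,\psi\rangle\le-\tfrac29\sqrt{T/m}\Big)\ge\tfrac12 .
$$
*In particular, the statistic is not tight along any sequence $m=o(T)$.*

The proof, in Appendix B, does not use Theorem 1. Smoothness alone does not remove the problem. In the same model, $\beta(s)=\psi(s)=s$ gives $b_T=\sqrt T/(12m^2)$, which diverges for $m=\lfloor T^{1/5}\rfloor$.

The error in ZCZ's Appendix A occurs when the normal equations are solved for $\widehat\beta-\beta$ by inverting the sample Gram operator. That inverse is defined on $H_m$, while $\widehat\beta-\beta$ generally lies outside $H_m$. The step drops both $b_T$ and the last term of (A.6) below.

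## 3 Concluding Remarks

Under Assumptions 1 and 2, with $m\to\infty$ and $m=o(T)$, U-MIDAS is consistent and its fixed linear functionals are asymptotically normal about their binned targets. Inference about the continuous-time target also requires bins fine enough that $b_T\to0$. ZCZ's penalized and Bayesian results are not treated here. Determining the corresponding centering for those procedures is a natural next step.

# Appendix

## A Proof of Theorem 1

Besides textbook probability, the proof uses two published facts.

**(F1)** (Ibragimov, 1962.) Under Assumption 2, $\bar\gamma:=\sum_k|\gamma_u(k)|<\infty$ and $T^{-1/2}\sum_{t=1}^Tu_t\xrightarrow{d}\mathcal N\big(0,\sum_k\gamma_u(k)\big)$. A zero variance means a point mass.

**(F2)** (Bellec and Zhang, 2021, Theorem 2.1 and (2.6).) If $\xi\sim\mathcal N(0,I_n)$ and $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then
$$
\mathbb E\big(\xi^\top F(\xi)-\operatorname{div}F(\xi)\big)^2\le\mathbb E\|F(\xi)\|^2+\mathbb E\|\nabla F(\xi)\|_{\rm F}^2 .
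$$

Fact (F2) comes from two integrations by parts. It is needed only when $\tau>1$ and $m/\tau$ is not an integer.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm. Constants $C$ depend only on $\tau,J,\mu,\Sigma$.

**Normalization.** Replace $(X,\beta,\psi)$ by $(\Sigma^{-1}X,\Sigma^\top\beta,\Sigma^{-1}\psi)$. This multiplies both $\widehat\beta$ and $Q^{-1}\psi$ by $\Sigma^\top$, and leaves $y_t$, $\langle\widehat\beta-\beta,\psi\rangle$, $b_T$ and $V$ unchanged. We may therefore take $\Sigma=I$. Then
$$
Z_t(f)=\langle f,\nu\rangle+M_t(f),\qquad M_t(f):=\int_{t-\tau}^tf(t-v)^\top dW(v).
$$
The variables $M_t(f)$ are jointly Gaussian and centered, with $\mathbb E[M_t(f)M_{t-k}(g)]=I_k(f,g)$ and $I_0(f,g)=\langle f,g\rangle$. Write $M(f)=(M_t(f))_{t=1}^T$.

Let $d=mJ$. Identify $H_m$ with $\mathbb R^d$ through the orthonormal basis $e_1,\dots,e_d$ of normalized bin indicators times coordinate vectors. Since $\nu\in H_m$, the regressor vector is
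$$
x_t:=(Z_t(e_i))_{i\le d}=\nu+w_t,\qquad w_t:=(M_t(e_i))_{i\le d}\sim\mathcal N(0,I).
$$
Let $D$ have rows $x_1^\top,\dots,x_T^\top$, and put $G=D^\top D/T$ and $Q_m=\mathbb EG=I+\nu\nu^\top$.

**Overlap.** Let $K=\lceil\tau\rceil$. The windows $[t-\tau,t]$ do not overlap when $t$ runs through one residue class modulo $K$. Suppose each $U_t$ is a centered random vector determined by the Brownian increments in window $t$. Independence within classes and Cauchy–Schwarz across classes give
$$
\mathbb E\Big\|\sum_tU_t\Big\|^2\le K\sum_t\mathbb E\|U_t\|^2. \tag{A.1}
$$

**Lemma 1.** *If $m=o(T)$, then $\|G-Q_m\|\xrightarrow{p}0$.*

*Proof.* Write $G-Q_m=S+\nu\bar w^\top+\bar w\nu^\top$, where $S=T^{-1}\sum_tw_tw_t^\top-I$ and $\bar w=T^{-1}\sum_tw_t$. By (A.1), $\mathbb E\|\bar w\|^2\le Kd/T\to0$.

For a unit vector $v$, the variables $v^\top w_t$ in each residue class are i.i.d. standard normal. Chernoff's bound for chi-square variables gives $\mathbb P(|v^\top Sv|>\varepsilon)\le2Ke^{-c_\varepsilon\lfloor T/K\rfloor}$ with $c_\varepsilon>0$. By volume comparison, the unit sphere has a $1/4$-net of at most $9^d$ points. Moving $v$ to the nearest net point changes $v^\top Sv$ by at most $\|S\|/2$. Hence
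$$
\mathbb P(\|S\|>2\varepsilon)\le2K\,9^d\,e^{-c_\varepsilon\lfloor T/K\rfloor}\to0.\qquad\square
$$

Since $Q_m\succeq I$, the event $\mathcal E=\{\lambda_{\min}(G)>1/4\}$ has probability tending to one. On $\mathcal E$,
$$
\|G^{-1}\|\le4,\qquad\|DG^{-1}\|^2=T\|G^{-1}\|\le4T. \tag{A.2}
$$
Write $\mathbb E_{\mathcal E}Y=\mathbb E[Y\mathbf 1_{\mathcal E}]$. For $\rho\in\mathbb R^T$ and $a\in\mathbb R^d$, define on $\mathcal E$
$$
R(\rho,a)=T^{-1/2}\rho^\top DG^{-1}a .
$$
The next lemma controls the part of $\beta$ that the bins do not resolve.

**Lemma 2.** *Let $m\to\infty$ with $m=o(T)$. For all large $T$, all $f\perp H_m$ and all $a\in\mathbb R^d$,*
$$
\mathbb E_{\mathcal E}|R(M(f),a)|\le C\|f\|\,\|a\| .
$$

*Proof when $\tau\le1$ or $m/\tau$ is an integer.* Each bin of any window either is a bin of window $t$ or does not overlap window $t$. Since $f$ integrates to zero on every bin, $M(f)$ is uncorrelated with $D$. The two are jointly Gaussian, hence independent. Conditioning on $D$ and using (A.1) and (A.2) gives $\mathbb E_{\mathcal E}R(M(f),a)^2\le4K\|f\|^2\|a\|^2$. $\square$

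For these cases the reader can go directly to the proof of Theorem 1. In general, $M_t(f)$ is correlated with neighboring rows of $D$. To measure the effect, let $\Pi=DG^{-1}D^\top/T$ be the hat matrix and put
$$
p_k=\sum_{t=1}^{T-k}\Pi_{t,t+k},\qquad\eta=\sup_{k\ge1}\frac{\mathbb E_{\mathcal E}|p_k|}{k\sqrt T}.
$$
Empty sums are zero, and $\eta$ is finite because $|p_k|\le T$.

**Lemma 3.** *Let $j\ge1$ be an integer and let $\rho_t=M_t(f)+M_{t+j}(\tilde f)$, where $\|f\|,\|\tilde f\|\le1$. If $\mathbb E[\rho_tw_t]=0$ and $\|a\|\le1$, then*
$$
\mathbb E_{\mathcal E}|R(\rho,a)|\le C(1+j\eta).
$$

*Proof.* Let $\phi(D)=T^{-1/2}DG^{-1}a$, so that $R(\rho,a)=\rho^\top\phi(D)$. The derivative of $\phi$ in the direction $B\in\mathbb R^{T\times d}$ is
$$
T^{-1/2}(I-\Pi)BG^{-1}a-T^{-3/2}DG^{-1}B^\top DG^{-1}a. \tag{A.3}
$$
The function $\sigma(D)=\lambda_{\min}(G)^{1/2}=T^{-1/2}\min_{\|v\|=1}\|Dv\|$ is $T^{-1/2}$-Lipschitz in Frobenius norm. Where $\sigma\ge1/4$, we have $\|\phi\|\le4$, and (A.3) has norm at most $32T^{-1/2}\|B\|_{\rm F}$. Let $\chi$ be $0$ on $[0,1/4]$, $1$ on $[1/2,\infty)$ and linear in between. Then $\tilde\phi=\chi(\sigma)\phi$, set to zero where $\sigma\le1/4$, is bounded by $4$, is $48T^{-1/2}$-Lipschitz, and equals $\phi$ on the open set $\mathcal E$.

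By joint Gaussianity, we can write $\rho=L\xi$ and $D=\mathbb ED+\Lambda\xi$, with $\xi$ a standard normal vector and $L,\Lambda$ linear maps. Applying (A.1) to linear combinations of the entries gives $\|L\|\le2\sqrt K$ and $\|\Lambda\xi\|_{\rm F}\le\sqrt K\|\xi\|$.

Set $F(\xi)=L^\top\tilde\phi(D)$. Then $\|F\|\le C$. The Jacobian of $F$ has rank at most $T$ and operator norm at most $CT^{-1/2}$, so $\|\nabla F\|_{\rm F}\le C$. Since $\xi^\top F=R(\rho,a)$ on $\mathcal E$, (F2) yields
$$
\mathbb E_{\mathcal E}|R(\rho,a)|\le C+\mathbb E_{\mathcal E}|\operatorname{div}F|. \tag{A.4}
$$

Put $c_k=\mathbb E[\rho_tw_{t+k}]\in\mathbb R^d$. Then $c_0=0$ by hypothesis, and $\|c_k\|\le2$ by Bessel's inequality. Also $c_k=0$ unless $|k|<K$ or $|k-j|<K$. This leaves at most $4K$ lags, each with $|k|\le Kj$.

On $\mathcal E$, the chain rule gives $\operatorname{div}F=\sum_{t,s,i}\operatorname{Cov}(\rho_t,D_{si})\,\partial\phi_t/\partial D_{si}$. For each pair $(t,s)$, take coordinate $t$ of (A.3), with $B$ having row $s$ equal to $c_{s-t}^\top$ and all other rows zero. Summing gives
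$$
\operatorname{div}F=-T^{-1/2}\sum_{k\ne0}p_{|k|}\,c_k^\top G^{-1}a
-T^{-3/2}\sum_{k}\ \sum_{t:\,1\le t,\,t+k\le T}(x_t^\top G^{-1}c_k)(x_{t+k}^\top G^{-1}a).
$$
The diagonal of $I-\Pi$ contributes nothing because $c_0=0$. By (A.2) and the definition of $\eta$, the first term has $\mathbb E_{\mathcal E}|\cdot|\le Cj\eta$. In the second term, each inner sum is at most $\|DG^{-1}c_k\|\|DG^{-1}a\|\le8T$ in absolute value. Substituting into (A.4) proves the lemma. $\square$

*Proof of Lemma 2 in general.* By Lemma 3 with $j=1$ and $\tilde f=0$, and by homogeneity, it suffices to show that $\eta\to0$. Take $T$ large enough that $m\ge\tau$ and $d\le T$.

Fix $j\ge1$ and let $\Gamma=\mathbb E[w_{t+j}w_t^\top]$, so that $\|\Gamma\|\le1$. A bin has length at most one, so it does not overlap its own translate by $j$. Hence $\Gamma$ has zero diagonal, and $\operatorname{tr}\Gamma=0$.

The $i$th coordinate of $w_{t+j}-\Gamma w_t$ is $\rho^{(i)}_t=M_{t+j}(e_i)-M_t(\Gamma^\top e_i)$. It is uncorrelated with $w_t$, so Lemma 3 applies to it. Substituting $w_t=x_t-\nu$ gives
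$$
\begin{aligned}
\frac1{\sqrt T}\sum_{i=1}^dR(\rho^{(i)},e_i)
&=\frac1T\sum_{t=1}^Tx_t^\top G^{-1}(w_{t+j}-\Gamma w_t)\\
&=\frac1T\sum_{t=1}^Tx_t^\top G^{-1}x_{t+j}-\operatorname{tr}\Gamma-\frac1T\sum_{t=1}^Tx_t^\top G^{-1}(I-\Gamma)\nu .
\end{aligned}
$$
By (A.2), the last term is at most $4\|\nu\|$ in absolute value. The first term is $p_j$ plus at most $j$ summands with $t+j>T$, each having $\mathbb E_{\mathcal E}|\cdot|\le4(d+\|\nu\|^2)/T\le C$. Bounding the left side by Lemma 3 therefore gives
$$
\mathbb E_{\mathcal E}|p_j|\le CdT^{-1/2}(1+j\eta)+Cj .
$$
Divide by $j\sqrt T$ and take the supremum over $j$:
$$
\eta\le C\frac dT(1+\eta)+\frac C{\sqrt T}.
$$
Since $\eta$ is finite and $d/T\to0$, it follows that $\eta\to0$. $\square$

*Proof of Theorem 1.* Let $u=(u_t)_{t=1}^T$ and $r=M(\beta-\beta_m)$. Because $\beta-\beta_m$ is orthogonal to $\nu\in H_m$, the outcome vector is $D\beta_m+u+r$. When $G$ is invertible, the normal equations give
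$$
\widehat\beta-\beta_m=T^{-1}G^{-1}D^\top(u+r). \tag{A.5}
$$

*Part 1.* The vector $u$ is independent of $D$, and its covariance matrix has norm at most $\bar\gamma$. For each $t$, the centered Gaussian variable $r_t$ is uncorrelated with $x_t$, hence independent of it. So (A.1) applies to $U_t=x_tr_t$, and
$$
\mathbb E\|D^\top u\|^2\le\bar\gamma\,T(d+\|\nu\|^2),\qquad
\mathbb E\|D^\top r\|^2\le KT(d+\|\nu\|^2)\|\beta-\beta_m\|^2 .
$$
With (A.2) and (A.5), these bounds give $\|\widehat\beta-\beta_m\|=O_p(\sqrt{m/T})$. Consistency follows from $\beta_m\to\beta$.

*Part 2.* The stated equality holds because $\beta-\beta_m\perp\psi_m$. Let $g=Q^{-1}\psi$. Since $\nu\in H_m$, bin averaging commutes with $Q$, so $g_m=Q_m^{-1}\psi_m$. On $\mathcal E$, (A.5) gives
$$
\sqrt T\langle\widehat\beta-\beta_m,\psi\rangle
=\frac{u^\top Dg_m}{\sqrt T}+\frac{u^\top D(G^{-1}-Q_m^{-1})\psi_m}{\sqrt T}+R(r,\psi_m). \tag{A.6}
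$$
The last term is $O_p(\|\beta-\beta_m\|)=o_p(1)$ by Lemma 2. Given $W$, on $\mathcal E$, the middle term has second moment at most
$$
\bar\gamma\,\|G\|\,\|G^{-1}-Q_m^{-1}\|^2\|\psi\|^2\le16\,\bar\gamma\,\|G\|\,\|G-Q_m\|^2\|\psi\|^2 .
$$
It is therefore $o_p(1)$ by Lemma 1.

The first term of (A.6) is
$$
N_T=\langle g,\nu\rangle\,\frac1{\sqrt T}\sum_{t=1}^Tu_t+\frac1{\sqrt T}\sum_{t=1}^Tu_tM_t(g_m).
$$
Given $u$, its second summand is exactly $\mathcal N(0,v_T)$, where
$$
v_T=\sum_{|k|\le\tau}I_k(g_m,g_m)\,\frac1T\sum_{t=1}^{T-|k|}u_tu_{t+|k|}.
$$
Strong mixing implies ergodicity, and $g_m\to g$ in $H$. The ergodic theorem thus gives $v_T\to v:=\sum_{|k|\le\tau}\gamma_u(k)I_k(g,g)$ almost surely. By bounded convergence and (F1), for each real $\theta$,
$$
\mathbb Ee^{i\theta N_T}
=\mathbb E\exp\Big(\frac{i\theta\langle g,\nu\rangle}{\sqrt T}\sum_{t=1}^Tu_t-\frac{\theta^2v_T}2\Big)
\longrightarrow\exp\Big(-\frac{\theta^2}2\Big[\langle g,\nu\rangle^2\sum_k\gamma_u(k)+v\Big]\Big).
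$$
The bracket equals $\langle g,\Omega g\rangle=V$, which proves part 2.

*Part 3.* If $b_T\to0$, apply part 2 and Slutsky's lemma. Conversely, suppose that $Y_T=\sqrt T\langle\widehat\beta-\beta,\psi\rangle$ converges in law to $\mathcal N(0,V)$. By part 2 so does $Y_T+b_T$, and tightness forces $b_T$ to be bounded. Each limit point $b$ satisfies $\mathcal N(b,V)=\mathcal N(0,V)$, so $b=0$. $\square$

## B Proof of Proposition 1

*Proof.* Use the notation of Appendix A. The entries of $D$ are i.i.d. standard normal, so $G$ is almost surely invertible for $m\le T$. The windows do not overlap and $\beta-\beta_m\perp H_m$, so $u+r$ is a centered Gaussian vector independent of $D$. By the normal equations (A.5), $\langle\widehat\beta-\beta_m,\psi\rangle$ is symmetric about zero. Therefore $\sqrt T\langle\widehat\beta-\beta,\psi\rangle\le-b_T$ with probability at least $1/2$.

Since $\psi=\beta$, keeping only the first bin gives
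$$
\frac{b_T}{\sqrt T}=\|\beta-\beta_m\|^2\ge\int_0^{1/m}s^{-1/2}\,ds-m\Big(\int_0^{1/m}s^{-1/4}\,ds\Big)^2=\frac{2}{9\sqrt m}.\qquad\square
$$
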